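\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ADD}{\mathsf{ADD}}

\begin{document}
\title{The Best and the Worst Timing of Observations for Change Detection in Statistically Periodic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent and periodically identically distributed (i.p.i.d.) data, the known asymptotic formula for the optimal Bayesian detection delay involves the densities only through their average Kullback--Leibler divergence. This paper asks how the delay depends on where in the period the information arrives. The optimal delay is determined up to a vanishing term when changes are rare, uniformly in the false alarm constraint. Its constant term is shown to be strictly concave in the observation times, so the best placement of given observations is a single burst. If the log-likelihood ratios have log-concave densities, the constant is also supermodular, and the most even placement of identically distributed observations is the worst. Among Gaussian mean changes with a given period and average divergence, the i.i.d. change is the hardest to detect and one pulse per period is the easiest. If the period may grow while remaining short compared with the mean time to the change, timing can halve the delay, and this factor is sharp.
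\end{abstract}

\section{Introduction}
A quickest change detection procedure tries to raise an alarm soon after the distribution of its observations changes, while keeping false alarms rare \cite{shir}. Results on the smallest achievable delay are of two kinds. For independent and identically distributed (i.i.d.) data, it is known up to a vanishing term \cite{tv,tpp}. For non-i.i.d. data, usually only its leading term is known \cite{tv}, and finer expansions such as that of \cite{ft} concern particular stopping rules.

Banerjee, Gurram, and Whipps \cite{bgw} introduced i.p.i.d. processes as a model for statistically periodic data. They showed that the Bayes rule is periodic, and that the optimal delay is asymptotic to $|\log\alpha|/(I+d)$ as the false alarm probability $\alpha$ tends to zero. Here $d$ is the tail exponent of the prior and $I$ is the Kullback--Leibler divergence averaged over a period. The delay formulas in the later work \cite{obtj} are also of first order. Such formulas cannot distinguish information that arrives steadily from information that arrives once a day.

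We ask which i.p.i.d. processes with a given $I$ are the easiest and the hardest to monitor. The question arises whenever the periodic pattern is a design choice.
\begin{enumerate}
\item Duty cycling: A sensor can be awake in $k$ out of every $T$ slots, and the slots must be chosen.
\item Inspection: A daily quota of items can be tested in one batch or spread over the day.
\item Probing: A periodic signal of fixed energy is used to reveal a fault, and its waveform must be chosen.
\end{enumerate}
Even spacing is the natural guess, because it leaves the shortest blind intervals. In queueing, the optimality of the most regular pattern is a theorem of Hajek \cite{hajek}. We show that for the average delay in detecting a rare change, the opposite holds.

The closest earlier work that we know is in statistical process control, where grouped and individual observations have been compared numerically for particular charts \cite{rs,az}. Greenshtein and Ritov \cite{gr} study sampling plans for a correlated process, where timing acts through the variance of the sample sum. Nagaraj and Lee \cite[Prop.~4.19]{nl} observe that the first-order minimax delay is the same for several schedules, and that staggering shortens the longest blind interval. Sampling times chosen from the data are treated in \cite{bv,bk}. In our problem the times are fixed in advance, the observations are independent, and each schedule is used with its own optimal stopping rule.

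The model is given in Section~\ref{sec:model}. In Section~\ref{sec:delay}, we obtain the optimal delay for an i.p.i.d. process up to a vanishing term. In Section~\ref{sec:shape}, we show that the constant term is concave in the observation times and, under log-concavity, supermodular. In Section~\ref{sec:extremal}, we use these properties to find the best and the worst arrangements. In Section~\ref{sec:gain}, we determine how much timing can gain.

\section{Mathematical Model}\label{sec:model}
\begin{definition}[\cite{bgw}]
A process $\{Y_n\}$ is i.p.i.d. with period $T$ if its terms are independent and their densities repeat with period $T$.
\end{definition}
Let $\{f_n\}$ and $\{g_n\}$ be two sequences of densities with period $T$. The observation $Y_n$ has density $f_n$ for $n<\nu$ and $g_n$ for $n\ge\nu$, where $\nu$ is the change point. We define $Y_n$ for all $n\in\mathbb Z$, although only $Y_1,Y_2,\dots$ are observed. We write $\Prob_n$ for the law of the process when $\nu=n$, $\Prob_\infty$ when there is no change, and $\Prob_g$ when all observations are post-change.

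Let $Z_n=\log(g_n(Y_n)/f_n(Y_n))$. Define two-sided sums by $S_0=0$ and $S_n-S_{n-1}=Z_n$, and put
\[
s_n=\E_gS_n,\qquad I=\frac{s_T}{T}=\frac1T\sum_{n=1}^TD(g_n\,\|\,f_n).
\]
We make the following assumption throughout.
\begin{itemize}
\item[(A)] For each $n$, $f_n$ and $g_n$ are mutually absolutely continuous and $\E_gZ_n^2<\infty$. Under $\Prob_g$, the sum $S_T$ is nonarithmetic, that is, not concentrated on $c\mathbb Z$ for any $c>0$.
\end{itemize}
In particular, $0<I<\infty$.

\subsection{Shiryaev Formulation}
The change point has the geometric prior $\pi_n=\rho(1-\rho)^{n-1}$, $n\ge1$. Let $\Prob^\pi=\sum_n\pi_n\Prob_n$ and $d=|\log(1-\rho)|$. For stopping times $\tau\ge1$, define
\[
\ADD(\tau)=\E^\pi[\tau-\nu\mid\tau\ge\nu],\qquad
\mathcal D(\alpha,\rho)=\inf\{\ADD(\tau):\Prob^\pi(\tau<\nu)\le\alpha\}.
\]

\subsection{Timetables}
To separate what is measured from when it is measured, consider independent \emph{measurements} $V_j$, $j\in\mathbb Z$. Each has a pre-change law and a different post-change law, and these laws repeat with period $k$ and satisfy (A). Let $W_j$ be the log-likelihood ratio of $V_j$. Put $\Sigma_0=0$, $\Sigma_j-\Sigma_{j-1}=W_j$, and $\mu_j=\E_g\Sigma_j$.

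\begin{definition}
A \emph{timetable} is a nondecreasing integer sequence $t=\{t_j\}$ with $t_{j+k}=t_j+T$. Its \emph{gaps} are $a_j=t_j-t_{j-1}$. It defines the i.p.i.d. process $Y_n=(V_j:t_j=n)$, with $Z_n=0$ if slot $n$ is empty.
\end{definition}

All timetables give the same number $I=\mu_k/T$. Every i.p.i.d. model is equivalent to one of this form, with the slots where $f_n\neq g_n$ as its measurements. We call the measurements \emph{identical} if their laws do not depend on $j$. We call them \emph{log-concave} if each $W_j$ has a log-concave Lebesgue density under $\Prob_g$. Changes in a Gaussian mean or in the rate of an exponential distribution are log-concave.

\section{The Optimal Delay up to a Vanishing Term}\label{sec:delay}
Three quantities enter the expansion. The first comes from the periodic sequence
\[
w_n=nI-s_n,\qquad \bar w=\frac1T\sum_{n=1}^Tw_n,
\]
which measures how far the accumulated information lags behind its average rate. The second is
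\begin{equation}\label{eq:H}
H=\frac1T\sum_{n=1}^T\E_n\log\sum_{m\in\mathbb Z}e^{S_{n-1}-S_{m-1}},
\end{equation}
the conditional entropy of the change point given all the data, under a flat prior.

The third comes from an optimal stopping problem. Let $\varphi(x)=x+e^{-x}-1\ge0$ and $S_n^d=S_n+dn$. Define
\begin{equation}\label{eq:u}
u_n^d(x)=\inf_{\tau\ge n}\E_g\big[\varphi(x+S^d_\tau-S^d_n)+w_\tau\big],
\end{equation}
where $\tau$ ranges over the integrable stopping times of $Y_{n+1},Y_{n+2},\dots$.

\begin{lemma}\label{lem:kappa}
There is a finite number $\kappa$, the same for all $n$, such that $u_n^d(x)\to\kappa$ as $(x,d)\to(-\infty,0)$ with $d\ge0$. This remains true if $\{w_n\}$ is replaced by any real sequence with period $T$.
\end{lemma}
\begin{IEEEproof} See the appendix. \end{IEEEproof}

\begin{theorem}\label{thm:delay}
Fix $\alpha_0\in(0,1)$. As $\rho\to0$, uniformly in $0<\alpha\le\alpha_0$,
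\begin{equation}\label{eq:main}
\mathcal D(\alpha,\rho)=\frac{1}{I+d}\log\frac{1-\alpha}{\alpha\rho}+K+o(1),
\qquad K=\frac{\kappa-\bar w-H}{I}-1 .
\end{equation}
\end{theorem}
\begin{IEEEproof} See the appendix. \end{IEEEproof}

For $T=1$, $K+1$ is the constant found in \cite{tpp} for the stationary delay of the Shiryaev--Roberts rule. Shifting the time origin does not change $K$, since it adds the same number to $\kappa$ and $\bar w$.

Suppose that two models have the same $I$ and different values of $K$. By \eqref{eq:main}, there is a $\rho_0>0$ such that the model with the smaller $K$ has the strictly smaller optimal delay for all $\rho<\rho_0$ and all $\alpha\le\alpha_0$. We therefore compare models through $K$.

\section{Dependence on the Observation Times}\label{sec:shape}
Fix the measurements. Let $\mathcal T$ be the set of nondecreasing \emph{real} sequences with $t_{j+k}=t_j+T$. It is convex and closed under the pointwise maximum $\vee$ and minimum $\wedge$. We say that $t$ and $t'$ \emph{cross} if neither $t\le t'$ nor $t'\le t$.

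Let $\E_{(j)}$ denote expectation when $V_j$ is the first post-change measurement. For $t\in\mathcal T$, define
\begin{align}
\kappa(t)&=\lim_{x\to-\infty}\ \inf_{N\ge0}\E_g\big[\varphi(x+\Sigma_N)+It_N-\mu_N\big],\label{eq:kt}\\
\bar w(t)&=I\Big(t_0+\frac{T-1}2\Big)-\frac1T\sum_{j=1}^ka_j\mu_{j-1},\label{eq:wt}\\
H(t)&=\frac1T\sum_{j=1}^ka_j\,\E_{(j)}\log\sum_{i\in\mathbb Z}a_ie^{\Sigma_{j-1}-\Sigma_{i-1}}.\label{eq:Ht}
\end{align}
Here $N$ ranges over the integrable stopping times of $V_1,V_2,\dots$, and terms with $a_j=0$ are omitted. The limit in \eqref{eq:kt} exists by Lemma~\ref{lem:kappa}, because $It_j-\mu_j$ has period $k$. Define $K(t)$ from these three functions as in \eqref{eq:main}. Adding a constant to $t$ does not change $K(t)$.

\begin{lemma}\label{lem:rep}
If $t$ is a timetable, then $K(t)$ is the constant $K$ of the i.p.i.d. process that it defines.
\end{lemma}

\begin{lemma}\label{lem:entropy}
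The function $H$ is strictly convex on the segment from $t$ to $t'$ unless $t-t'$ is constant. If $t$ and $t'$ cross, then $H(t\vee t')+H(t\wedge t')<H(t)+H(t')$.
\end{lemma}

\begin{lemma}\label{lem:super}
If the measurements are log-concave, then $\kappa(t\vee t')+\kappa(t\wedge t')\ge\kappa(t)+\kappa(t')$ for all $t,t'\in\mathcal T$.
\end{lemma}

The three lemmas are proved in the appendix. The function $\bar w(t)$ is affine, and $\kappa(t)$ is concave because it is a limit of infima of affine functions. The lemmas therefore give the following theorem.

\begin{theorem}\label{thm:shape}
Let $t,t'\in\mathcal T$.
\begin{enumerate}
\item $K$ is strictly concave on the segment from $t$ to $t'$ unless $t-t'$ is constant.
\item If the measurements are log-concave and $t$ and $t'$ cross, then
\[
K(t\vee t')+K(t\wedge t')>K(t)+K(t').
\]
\end{enumerate}
\end{theorem}

One might expect the wait for the next measurement to add a convex term, quadratic in the gaps. No such term appears. A long wait is followed by a correspondingly large amount of data, all of it post-change, and the two effects combine into the affine function \eqref{eq:wt}.

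\section{Extremal I.P.I.D. Processes}\label{sec:extremal}
\subsection{The Best Timetables}
\begin{theorem}\label{thm:best}
Among all timetables, $K$ is minimized exactly by those that use only one slot per period. Among the timetables with at most one measurement per slot, where $k\le T$, every minimizer uses $k$ cyclically consecutive slots.
\end{theorem}
\begin{IEEEproof} See the appendix. \end{IEEEproof}

The measurements need not be identical or log-concave. Thus any i.p.i.d. model with at least two informative slots becomes strictly easier when the observations of a period are taken together. If its phases may only be permuted, then every best permutation makes the informative slots cyclically consecutive.

\subsection{The Worst Timetables}
Call a timetable \emph{regular} if $t_j=\lfloor jT/k+c\rfloor$ for some real $c$. These are the most evenly spread timetables, and the ones that are optimal in \cite{hajek}.

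\begin{theorem}\label{thm:worst}
Let the measurements be identical. Suppose that they are log-concave, or that $k$ divides $T$. Then $K$ is maximized exactly by the regular timetables.
\end{theorem}
\begin{IEEEproof} See the appendix. \end{IEEEproof}

For example, suppose that a sensor for a Gaussian mean change is awake in five slots out of twelve. Up to rotation, the unique best pattern is $111110000000$ and the unique worst is $101010010100$. Taking $k=T$ gives a statement for every pair of densities satisfying (A): one observation per slot, the classical i.i.d. design, is the worst way of allocating $T$ observations to $T$ slots.

\subsection{Example: Gaussian Mean Changes}
The numerical examples in \cite{bgw} have the form
\begin{equation}\label{eq:gauss}
f_n=\mathcal N(0,1),\qquad g_n=\mathcal N(\theta_n,1),\qquad \sum_{n=1}^T\theta_n^2=2TI .
\end{equation}
Call this model a \emph{pulse} if only one of $\theta_1,\dots,\theta_T$ is nonzero.

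\begin{theorem}\label{thm:gauss}
Fix $T$ and $I>0$. Among the models \eqref{eq:gauss}, $K$ is largest if and only if $|\theta_1|=\dots=|\theta_T|$, and smallest if and only if the model is a pulse.
\end{theorem}
\begin{IEEEproof} See the appendix. \end{IEEEproof}

At a fixed average power, every periodic variation of the signal power therefore speeds up the detection of a sufficiently rare change.

\section{The Size of the Gain}\label{sec:gain}
The constant of the i.i.d. Gaussian model does not depend on $T$. The next result shows that the two extremes in Theorem~\ref{thm:gauss} differ by $(2\log T)/I+O(1)$ slots.

\begin{theorem}\label{thm:pulse}
For the pulse, with $I$ fixed and $T\to\infty$,
\[
K=\frac{1-\log(IT^2)}{I}-\frac12+o(1).
\]
\end{theorem}
\begin{IEEEproof} See the appendix. \end{IEEEproof}

For fixed $\alpha$, every fixed model has $\mathcal D\sim|\log\rho|/I$ by Theorem~\ref{thm:delay}. If the period is chosen with knowledge of $\rho$, then timing affects even this leading term.

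\begin{theorem}\label{thm:half}
Fix $I>0$ and $\alpha\in(0,1)$, and let $\rho\to0$. For any i.p.i.d. models, possibly depending on $\rho$, with information number $I$ and period $T=o(1/\rho)$,
\[
\mathcal D(\alpha,\rho)\ge\frac{|\log\rho|}{2I}(1+o(1)).
\]
Gaussian pulses with suitable periods $T\sim|\log\rho|/I$ attain this bound.
\end{theorem}
\begin{IEEEproof} See the appendix. \end{IEEEproof}

\section{Conclusion}
We found the constant term of the optimal delay for i.p.i.d. processes and used it to rank processes that first-order theory cannot separate. Bursts are best, regular timetables are worst, and the i.i.d. model is the hardest Gaussian model of a given power. The ranking concerns the average delay for sufficiently small $\rho$. We have no explicit value of $\rho_0$, and we make no claim for frequent changes or for worst-case delay. We also do not know whether log-concavity is needed in Theorem~\ref{thm:worst} when $k$ does not divide $T$.

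\appendix
The letter $C$ denotes finite constants that may change from line to line. We have $\E_\infty e^{Z_n/2}=\E_ge^{-Z_n/2}=\int\sqrt{f_ng_n}\le1$, and the product of these numbers over a period is less than one. Hence there are $\gamma\in(0,1)$ and $d_0\in(0,1]$ such that
\begin{equation}\label{eq:hell}
\E_n\exp\big\{(S^d_{n-1}-S^d_{m-1})/2\big\}\le C\gamma^{|m-n|},\qquad m,n\in\mathbb Z,\quad 0\le d\le d_0 .
\end{equation}
We always take $d\le d_0$. We use \eqref{eq:hell} together with the subadditivity of the square root and the bounds $\log(1+z)\le\sqrt z$ and $\log^2(1+z)\le C\sqrt z$. In particular, $H$ is finite.

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:kappa}]
Work under $\Prob_g$. Let $X_l=x+S_l^d-S_n^d$ and $\sigma_y=\inf\{l\ge n:X_l\ge y\}$. By \eqref{eq:hell}, $\Prob_g(X_{n+m}\le y)\le Ce^{(y-x)/2}\gamma^m$. It follows that
\begin{equation}\label{eq:pass}
\E_g(\sigma_y-n)\le C\big(1+(y-x)^+\big),
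\end{equation}
and, by the strong Markov property, that the expected number of visits to any unit interval is at most $C$. Decomposing according to the position just before the crossing gives, for $x\le y$ and $A>0$,
\[
\Prob_g(X_{\sigma_y}-y>A)\le C\sum_{i\ge0}\sum_{l=1}^T\Prob_g(Z_l+1>A+i).
\]
The right side is integrable in $A$ by (A). So the overshoots are uniformly integrable over $n$, $d$, and $x\le y$.

In particular, from any $x\le0$ the rule $\sigma_0$ has cost at most a constant $C_0$ in \eqref{eq:u}. Fix $b>0$ with $\varphi(-b)+\min_n w_n>C_0$, and let $\tilde\varphi(x)=\varphi(x\vee(-b))$. Replacing $\varphi$ by $\tilde\varphi\le\varphi$ does not change $u_n^d$, because a rule that stops below $-b$ is improved by continuing to the next passage above zero.

The function $\tilde\varphi$ is Lipschitz, with constant $L$ say. Hence $u_n^d$ is $L$-Lipschitz, and bounded stopping times suffice for $\tilde\varphi$. Backward induction and monotone convergence give
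\begin{equation}\label{eq:bell}
u_n^d(x)=\min\big\{\tilde\varphi(x)+w_n,\ \E_gu^d_{n+1}(x+Z_{n+1}+d)\big\}.
\end{equation}
For $x\le-b$, the second term is strictly smaller. From $\tilde\varphi(z)\ge z-1$ and Wald's identity we also get
\begin{equation}\label{eq:ubound}
x^+-C\le u_n^d(x)\le C(1+x^+).
\end{equation}
The same inequality shows that a rule within $1$ of optimal has $\E_g(\tau-n)\le C(1+|x|)$. Changing the drift by $d$ changes the cost of a rule by at most $Ld\,\E_g(\tau-n)$. Therefore $u_n^d\to u_n^0$ locally uniformly as $d\to0$.

By the Arzel\`a--Ascoli theorem, there are $y_i\to-\infty$ such that $u_n^0(y_i+\cdot)$ converges locally uniformly for each $n$. The limits $\hat u_n$ are bounded, continuous, and periodic in $n$. By \eqref{eq:bell} and dominated convergence, $\hat u_n(x)=\E_g\hat u_{n+1}(x+Z_{n+1})$, so $\hat u_0(x)=\E_g\hat u_0(x+S_T)$. A bounded continuous solution of this equation is constant when $S_T$ is nonarithmetic (the Choquet--Deny theorem \cite[Ch.~XI]{feller}). Thus all the $\hat u_n$ equal one constant $\kappa$.

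Given $\epsilon>0$, choose $A$ such that $L\,\E_g(X_{\sigma_y}-y-A)^+\le\epsilon$ for all $n$, $d$, and $x\le y$. Then choose $y=y_i\le-b$ such that $|u_l^d-\kappa|\le\epsilon$ on $[y,y+A]$ for all $l$ and all small $d$. For $x<y$, optional stopping in \eqref{eq:bell} gives $u_n^d(x)=\E_gu^d_{\sigma_y}(X_{\sigma_y})$, and this is within $2\epsilon$ of $\kappa$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:delay}]
Keep $b$ and $L$ from the preceding proof, and put $B_0=e^{-b}(1-\alpha_0)/\alpha_0$. For a stopping time $\tau$, let $B_\tau=\Prob^\pi(\tau\ge\nu)/\Prob^\pi(\tau<\nu)$. Call $\tau$ admissible if its delay is finite and $B_\tau\ge B_0$. Write $\bar\E$ for $\E^\pi[\,\cdot\mid\tau\ge\nu]$. For admissible rules, the probability of the conditioning event is bounded away from zero. All $o(1)$ terms refer to $\rho\to0$ and are uniform over admissible $\tau$ and over $B\ge B_0$.

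\emph{Step 1: An identity for the delay.}
By Bayes' formula, the posterior odds of $\{\nu\le l\}$ are
\[
R_l=\rho\sum_{m=1}^le^{S_l^d-S_{m-1}^d}=\rho\,e^{S^d_l-S^d_{\nu-1}}\,\xi_l,
\qquad \xi_l=\sum_{m=1}^le^{S^d_{\nu-1}-S^d_{m-1}} .
\]
For $l\ge\nu$ we have $1\le\xi_l\le\xi_\infty$. By \eqref{eq:hell},
\begin{equation}\label{eq:xi}
\E_n\log^2\xi_\infty\le C,\qquad \E_n\log(\xi_\infty/\xi_{n+M})\le C\gamma^M .
\end{equation}
Conditioning on the data gives $\Prob^\pi(\tau<\nu)=\E^\pi[R_\tau^{-1};\tau\ge\nu]$, that is, $\bar\E R_\tau^{-1}=1/B_\tau$. Define
\[
G_B(\tau)=\bar\E\big[\varphi(\log(R_\tau/B))+w_\tau\big].
\]
Then $G_{B_\tau}(\tau)=\bar\E[\log(R_\tau/B_\tau)+w_\tau]$ and
\begin{equation}\label{eq:calib}
G_B(\tau)=G_{B_\tau}(\tau)+\varphi(\log(B_\tau/B)).
\end{equation}
Wald's identity gives $\bar\E[S^d_\tau-S^d_{\nu-1}]=(I+d)(\ADD(\tau)+1)-\bar\E[w_\tau-w_{\nu-1}]$. Hence
\begin{equation}\label{eq:id}
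(I+d)(\ADD(\tau)+1)=\log\frac{B_\tau}\rho+G_{B_\tau}(\tau)-\bar\E[\log\xi_\tau+w_{\nu-1}].
\end{equation}

\emph{Step 2: The entropy term.} We claim that
\begin{equation}\label{eq:early}
\bar\E[\log\xi_\infty+w_{\nu-1}]=H+\bar w+o(1).
\end{equation}
Fix $M$ and let $\eta=\sum_{|m-\nu|\le M}e^{S_{\nu-1}-S_{m-1}}$. By \eqref{eq:hell}, $\E_n\log^2\eta\le C$, and $\E_n|\log\xi_\infty-\log\eta|\le dM+C\gamma^M$ for $n>M$. Each of the events $\{\nu\le M\}$ and $\{\nu-M\le\tau<\nu\}$ has probability at most $M\rho$. So, with an error of at most $C\gamma^M+o(1)$, we may replace $\xi_\infty$ by $\eta$ and condition on $\{\tau\ge\nu-M\}$ instead.

Under $\Prob_n$, this event is independent of $\eta$. The modified expectation is therefore $\sum_nq_ne_n/\sum_nq_n$, where
\[
q_n=\pi_n\Prob_\infty(\tau\ge n-M),\qquad e_n=\E_n\log\eta+w_{n-1}.
\]
The sequence $e_n$ is periodic, and its mean $\bar e$ is within $C\gamma^M$ of $H+\bar w$. The weights $q_n$ are nonincreasing and at most $\rho$, so summation by parts gives $|\sum_nq_n(e_n-\bar e)|\le C\rho$. Letting $\rho\to0$ and then $M\to\infty$ proves \eqref{eq:early}.

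\emph{Step 3: Lower bound.}
Let $X_l=\log(R_l/B)$, so that $X_{l+1}=X_l+Z_{l+1}+d+\log(\xi_{l+1}/\xi_l)$. By \eqref{eq:bell} and the Lipschitz property, $u_l^d(X_l)+L\log\xi_l$, $l\ge n$, is a $\Prob_n$-submartingale. Let $\sigma=\tau\wedge(\nu+M)$. Optional stopping applies because the delay is finite and $u_l^d$ is Lipschitz. With \eqref{eq:xi}, it gives
\[
G_B(\tau)\ge\bar\E u^d_\tau(X_\tau)\ge\bar\E u^d_\sigma(X_\sigma)-C\gamma^M .
\]
On $\{\tau\ge\nu\}$,
\begin{equation}\label{eq:low}
X_\sigma\le\log\frac{\rho}{B_0}+\log\xi_\infty+\sum_{i=\nu}^{\nu+M}(|Z_i|+1).
\end{equation}
For fixed $M$, the first term tends to $-\infty$ and the rest is bounded in $L^2$. By Lemma~\ref{lem:kappa} and \eqref{eq:ubound}, $\bar\E u_\sigma^d(X_\sigma)=\kappa+o(1)$. Since $M$ is arbitrary,
\begin{equation}\label{eq:late}
G_B(\tau)\ge\kappa+o(1).
\end{equation}
A rule with false alarm probability at most $\alpha$ has $B_\tau\ge(1-\alpha)/\alpha$. The lower bound in \eqref{eq:main} follows from \eqref{eq:id}, \eqref{eq:early}, \eqref{eq:late}, and $\xi_\tau\le\xi_\infty$.

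\emph{Step 4: Upper bound.}
Fix $\epsilon>0$, take $B=e^\epsilon(1-\alpha)/\alpha$, and let
\[
\tau=\inf\{l\ge1:u_l^d(X_l)=\tilde\varphi(X_l)+w_l\}.
\]
On $\{\tau\ge n\}$, the process $u_l^d(X_l)-L\log\xi_l$, $l\ge n$, stopped at $\tau$, is a $\Prob_n$-supermartingale. Together with \eqref{eq:ubound}, \eqref{eq:xi}, and Wald's identity, this gives $\E_n(\tau\wedge m-n)^+\le C(1+|\log(\rho/B)|)$ for all $m$ and $n$. So the delay is finite. Also $X_\tau>-b$, which gives $\tilde\varphi(X_\tau)=\varphi(X_\tau)$ and $B_\tau\ge Be^{-b}$. Thus $\tau$ is admissible.

The argument of Step 3, applied to the supermartingale, gives $G_B(\tau)\le\kappa+o(1)$. On the other hand, $G_{B_\tau}(\tau)\ge\kappa+o(1)$ by \eqref{eq:late}. Now \eqref{eq:calib} forces $G_{B_\tau}(\tau)=\kappa+o(1)$ and $\log(B_\tau/B)=o(1)$. In particular, $\tau$ meets the false alarm constraint for small $\rho$.

Finally, $X_\tau>-b$ and \eqref{eq:low} give $\Prob^\pi(\nu\le\tau<\nu+M)=o(1)$ for each $M$. By \eqref{eq:xi}, $\bar\E\log(\xi_\infty/\xi_\tau)=o(1)$. Substituting in \eqref{eq:id} gives the upper bound with an extra term of at most $\epsilon/I$, and $\epsilon$ is arbitrary.
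\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:rep}]
Let $j(n)=\max\{j:t_j\le n\}$. Up to an additive constant, which cancels in $\kappa-\bar w$, we have $w_n=nI-\mu_{j(n)}$. Averaging over $t_0\le n<t_0+T$ gives \eqref{eq:wt}. Exactly $a_j$ values of $\nu$ make $V_j$ the first post-change measurement, and this turns \eqref{eq:H} into \eqref{eq:Ht}.

It remains to compare the two stopping problems. By Lemma~\ref{lem:kappa}, we may start them at slot $t_0$ and at index $j_0=j(t_0)$. If $\tau$ is a stopping time for the slots, then $N=j(\tau)$ is one for the measurements, since $\{N\le j\}=\{\tau<t_{j+1}\}$. Its cost is no larger, because $t_N\le\tau$.

Conversely, if $N$ is a stopping time for the measurements, then $\tau=t_N$ is one for the slots. It also collects the measurements $N+1,\dots,j(t_N)$. This leaves the cost unchanged, because $\E_ge^{-W_j}=1$ makes $\varphi(x+\Sigma_j-\Sigma_{j_0})-\mu_j$ a martingale.
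\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:entropy}]
Let $\lambda_i=e^{-\Sigma_{i-1}}$ and $\Lambda=\sum_ia_i\lambda_i$. Then $\E_{(j)}[\,\cdot\,]=\E_{(1)}[\lambda_j\,\cdot\,]$ and
\[
TH=\sum_{j=1}^ka_j\,\E_{(j)}\log(\Lambda/\lambda_j).
\]
The $j$th term lies between $a_j\log a_j$ and $Ca_j$. This bound and dominated convergence show that $H$ is continuous on $\mathcal T$.

Suppose first that all gaps are positive. Put $A_{ij}=\E_{(1)}[\lambda_i\lambda_j/\Lambda]$. Then $A_{ij}=A_{ji}=A_{i+k,j+k}$ and $\sum_ja_jA_{ij}=1$. For a periodic perturbation $\epsilon$ of the gaps, $\sum_i\epsilon_i\lambda_i/\Lambda$ is bounded, so we may differentiate under the expectation. The derivative of $TH$ is
\[
\sum_{j=1}^k\epsilon_j\E_{(j)}\log(\Lambda/\lambda_j)+\sum_{j=1}^k\sum_{i\in\mathbb Z}a_j\epsilon_iA_{ij}.
\]
By periodicity, the ranges of $i$ and $j$ in the double sum can be exchanged, so it equals $\sum_{i=1}^k\epsilon_i$. The second derivative in directions $\epsilon,\epsilon'$ is therefore $\sum_{j=1}^k\sum_i\epsilon_j\epsilon_i'A_{ij}$.

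Periodic perturbations $x,x'$ of $t$ correspond to $\epsilon_j=x_j-x_{j-1}$ and $\epsilon'_i=x'_i-x'_{i-1}$. Put
\[
\Gamma_{ij}=\E_{(1)}\big[(\lambda_i-\lambda_{i+1})(\lambda_j-\lambda_{j+1})/\Lambda\big].
\]
This array is symmetric and $\sum_i\Gamma_{ij}=0$. Summation by parts gives
\begin{equation}\label{eq:hess}
T\,\partial_x\partial_{x'}H=\sum_{j=1}^k\sum_{i\in\mathbb Z}\Gamma_{ij}x_jx'_i
=-\frac12\sum_{j=1}^k\sum_{i\in\mathbb Z}\Gamma_{ij}(x_i-x_j)(x'_i-x'_j).
\end{equation}

We claim that $\Gamma_{ij}<0$ for $i<j$. Under $\E_{(j)}$, the variables $y=e^{W_i}$ and $z=e^{-W_j}$ are independent and nondegenerate, with mean one. Condition on all the other measurements. Then $c_0=\lambda_{i+1}/\lambda_j$ is fixed, and $\lambda_j/\Lambda=\psi(y,z)$, where $\psi(y,z)=(c_1y+c_2+c_3z)^{-1}$ with $c_1,c_2,c_3>0$. Therefore
\begin{align*}
\Gamma_{ij}&=-\E_{(j)}\big[c_0(y-1)(z-1)\psi(y,z)\big]\\
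&=-\E_{(j)}\big[c_0(y-1)(z-1)\{\psi(y,z)-\psi(1,z)-\psi(y,1)+\psi(1,1)\}\big].
\end{align*}
Since $\partial_y\partial_z\psi>0$, the expression in braces has the sign of $(y-1)(z-1)$. This proves the claim.

By \eqref{eq:hess}, $\partial_x^2H>0$ for nonconstant $x$, which is strict convexity. If $t$ and $t'$ cross, then $x=(t-t')^+$ and $x'=(t'-t)^+$ are nonzero and have disjoint supports, so $\partial_x\partial_{x'}H<0$. Integrating over the parallelogram with vertices $t\wedge t'$, $t$, $t'$, and $t\vee t'$ gives the second assertion.

Now allow zero gaps. On the segment or the parallelogram, each gap is a nonnegative affine function, so it is either identically zero or positive on the relative interior. If $a_j$ is identically zero, merge $V_{j-1}$ and $V_j$ into one measurement, which does not change \eqref{eq:Ht}. The computation above then applies on the relative interior, and continuity extends both conclusions to the boundary.
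\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma~\ref{lem:super}]
Work under $\Prob_g$, with $X_j=x+\Sigma_j$ and $P_jD(x)=\E_gD(x+W_j)$.

\emph{Step 1: A finite problem.}
For real numbers $r_0<r_1<\dots<r_{n+1}$, let
\[
v_r(x)=\min_{0\le N\le n+1}\E_g\big[r_N+e^{-X_N}\mathbf 1\{N\le n\}\big].
\]
Since $P_j$ fixes $e^{-x}$, backward induction gives $v_r(x)=r_0+e^{-x}-F_0^+(x)$, where
\begin{equation}\label{eq:F}
F_{n+1}(x)=e^{-x},\qquad F_j=P_{j+1}F_{j+1}^+-(r_{j+1}-r_j).
\end{equation}
For $j\le n$, the function $F_j$ is convex and nonincreasing, and
\begin{equation}\label{eq:Fb}
e^{-x}-(r_{n+1}-r_j)\le F_j(x)\le e^{-x}-(r_{j+1}-r_j).
\end{equation}
So $F_j$ has a unique zero $b_j$. The optimal rule $N$ is the first $j\le n$ with $X_j\ge b_j$, or $n+1$ if there is none. For $1\le j\le n$,
\begin{equation}\label{eq:beta}
\beta_j(r):=\int_{\mathbb R}\Prob_g(N=j)\,dx=\E_g\Big[\Big(\min_{0\le l<j}\{b_l-b_j+\Sigma_j-\Sigma_l\}\Big)^+\Big]<\infty .
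\end{equation}

Keep $r_0$ and $r_{n+1}$ fixed. Using the rule for $r$ in the problem for $r'$ gives
\begin{equation}\label{eq:env}
v_{r'}(x)-v_r(x)\le\sum_{j=1}^n(r_j'-r_j)\Prob_g(N=j).
\end{equation}
Hence, for a fixed reference vector $r^\circ$, the function $\Phi(r)=\int(v_r-v_{r^\circ})\,dx$ of $(r_1,\dots,r_n)$ is finite and concave, with supergradient $\beta(r)$.

\emph{Step 2: $\Phi$ is supermodular.}
Say that a function $D$ is \emph{down-crossing} if there are no $x<x'$ with $D(x)<0<D(x')$. Each $P_j$ preserves this property for functions bounded by $C(1+e^{-x})$ in absolute value. This is a case of variation diminishing \cite{karlin}, and we recall the proof. A log-concave density $p$ satisfies
\[
p(z-x)p(z'-x')\ge p(z'-x)p(z-x')\qquad\text{for } x<x',\ z<z'.
\]
Multiplying by $D^+(z)D^-(z')$, which vanishes unless $z<z'$, and integrating gives
\[
P_jD^+(x)\,P_jD^-(x')\ge P_jD^-(x)\,P_jD^+(x').
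\]
This excludes $P_jD(x)<0<P_jD(x')$.

Let $1\le j<i\le n$. Obtain $r'$ from $r$ by raising $r_i$ by $\epsilon\in(0,r_{i+1}-r_i)$, and let primes mark the quantities belonging to $r'$. By \eqref{eq:F},
\[
F'_{i-1}=P_i\max(F_i,-\epsilon)-(r_i-r_{i-1}).
\]
Thus $F_l'\le F_l$ and $b_l'\le b_l$ for $l<i$. We claim that
\begin{equation}\label{eq:shift}
b_l-b_l'\le b_j-b_j'\qquad\text{for } l<j.
\end{equation}
Take any $\delta>b_j-b_j'$ and put $D_l(x)=F_l'(x)-F_l(x+\delta)$. Then $D_{i-1}$ is the image under $P_i$ of
\[
\max(F_i(x),-\epsilon)-F_i^+(x+\delta).
\]
This function is nonnegative for $x\le b_i$ and nonpositive for $x\ge b_i$, so $D_{i-1}$ is down-crossing. For $1\le l<i$,
\begin{equation}\label{eq:D}
D_{l-1}=P_l\big[(F_l')^+-F_l^+(\cdot+\delta)\big].
\end{equation}
The bracket is positive only where $D_l$ is positive, and negative only where $D_l$ is negative. By induction, $D_j$ is down-crossing.

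Now $D_j(b_j')=-F_j(b_j'+\delta)>0$, so $D_j(x)\ge0$ for $x\le b_j'$. For $x>b_j'$ we have $F_j^+(x+\delta)=0$. Hence the bracket in \eqref{eq:D} is nonnegative everywhere when $l=j$, and so $D_l\ge0$ for all $l<j$. Evaluating at $b_l'$ gives $F_l(b_l'+\delta)\le0$, that is, $b_l-b_l'\le\delta$. This proves \eqref{eq:shift}.

By \eqref{eq:beta} and \eqref{eq:shift}, $\beta_j$ is nondecreasing in $r_i$ for $i>j$. Increments of $\Phi$ in $r_j$ are integrals of $\beta_j$. So all mixed second partial derivatives of a mollification of $\Phi$ are nonnegative. Integrating over the parallelogram as in the preceding proof, and then removing the mollification, gives
\begin{equation}\label{eq:Phi}
\Phi(r\vee r')+\Phi(r\wedge r')\ge\Phi(r)+\Phi(r')
\end{equation}
for any strictly increasing vectors $r,r'$ with the fixed endpoints.

\emph{Step 3: The limit $n\to\infty$.}
The function $\kappa(t)$ is Lipschitz, and the map $t_j\mapsto(1-\epsilon)t_j+\epsilon jT/k$ commutes with $\vee$ and $\wedge$. We may therefore assume that $t$ and $t'$ are strictly increasing. To each sequence $\tilde t$ among $t,t',t\vee t',t\wedge t'$, associate the vector
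\[
r_0=-C_1,\qquad r_j=I\tilde t_j\ \ (1\le j\le n),\qquad r_{n+1}=\mu_n+C_1 .
\]
For large $C_1$, all differences $r_{j+1}-r_j$ lie between two positive constants independent of $n$.

All thresholds $b_j$ then lie in an interval $[-\bar b,\bar b]$ independent of $n$. The upper bound follows from \eqref{eq:Fb}. For the lower bound, waiting from $x<0$ until the first passage above zero, or until $n+1$, costs at most $r_j+C(1+|x|)$ by \eqref{eq:pass}. This is less than $r_j+e^{-x}$ when $-x$ is large.

Let $\hat v(x)=\inf_{N\ge0}\E_g[I\tilde t_N+e^{-X_N}]$. By Wald's identity and \eqref{eq:kt}, $\hat v(x)+x-1\to\kappa(\tilde t)$ as $x\to-\infty$. Enlarge $\bar b$ so that $e^{-\bar b}\le I\min_j(\tilde t_j-\tilde t_{j-1})$, and let $\sigma=\inf\{j\ge0:X_j\ge\bar b\}$. When $-x$ is large, only rules with $1\le N\le\sigma$ need to be considered, both for $v_r$ and for $\hat v$.

A rule for $\hat v$ gives one for $v_r$ by truncation at $n+1$. A rule for $v_r$ gives one for $\hat v$ by replacing the value $n+1$ with $\sigma$. Each conversion raises the cost by at most $C(\sigma-n)^+$. Hence
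\[
|v_r(x)-\hat v(x)|\le C\sum_{j\ge n}\Prob_g(X_j<\bar b).
\]
For $x=-y\mu_n$ with $0<y<1$, the $j$th term is at most $\Prob_g(\Sigma_j<\bar b+y\mu_j)$. This is exponentially small in $j$ by Chernoff's bound. So, if $r$ and $r^*$ are associated with any two $\tilde t$ and $t^*$ of the four sequences,
\[
(v_r-v_{r^*})(-y\mu_n)\to\kappa(\tilde t)-\kappa(t^*),\qquad 0<y<1.
\]
By \eqref{eq:env}, $|v_r-v_{r^*}|$ is at most $C\,\Prob_g(\max_{j\le n}X_j\ge-\bar b)$, and it vanishes for $x\ge\bar b$. By Doob's inequality, its integral over $x<-\mu_n$ is at most
\[
C\,\E_g\Big(\max_{j\le n}\Sigma_j+\bar b-\mu_n\Big)^+=O(\sqrt n).
\]
Dominated convergence now gives $(\Phi(r)-\Phi(r^*))/\mu_n\to\kappa(\tilde t)-\kappa(t^*)$. Dividing \eqref{eq:Phi} by $\mu_n$ completes the proof.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:best}]
By Theorem~\ref{thm:shape}, $K$ is a strictly concave function of $(a_1,\dots,a_k)$. Its minimum over a simplex is therefore attained only at vertices. The vertices of $\{a_j\ge0,\ \sum_ja_j=T\}$ are the timetables that use one slot per period. They all define the same process up to a time shift and a reordering of coordinates, so they have the same $K$. The vertices of $\{a_j\ge1,\ \sum_ja_j=T\}$ have $k-1$ gaps equal to one.
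\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:worst}]
There are finitely many gap vectors, so a maximizer $t$ exists. Because the measurements are identical, the translates $\{t_{j+\ell}+m\}_j$, with $\ell,m\in\mathbb Z$, all have the same $K$. The regular timetables form a single class of translates. It is thus enough to show that $t$ is regular.

If $k$ divides $T$, then the average of the cyclic shifts of the gap vector is the integer vector $(T/k,\dots,T/k)$. By strict concavity, it is the only maximizing gap vector.

In the log-concave case we use the noncrossing argument of Aubry--Mather theory \cite{aubry}. By Theorem~\ref{thm:shape}, two maximizers cannot cross. Put $e_j=t_j-jT/k$, which has period $k$. The translates
\[
t^{(\ell)}_j=t_{j+\ell}-\lceil\ell T/k\rceil=\lfloor jT/k+e_{j+\ell}\rfloor,\qquad 0\le\ell<k,
\]
are maximizers and hence totally ordered. Their pointwise maximum $\lfloor jT/k+\max_ie_i\rfloor$ is therefore one of them. So $t$ is regular.
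\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
The constant $K$ depends only on the laws of the $Z_n$. A group of independent Gaussian measurements with total divergence $\Delta$ has log-likelihood ratio $\mathcal N(\pm\Delta,2\Delta)$, so it is equivalent to one Gaussian measurement with divergence $\Delta$. The statement about pulses thus follows from Theorem~\ref{thm:best}.

Given a model \eqref{eq:gauss}, list the set $\{s_n+mI:n,m\in\mathbb Z\}$ in increasing order as $\{\mu_j\}$, with $\mu_0=0$. Then $\mu_{j+p}=\mu_j+I$ for some $p\le T$. Let $V_j$ be a Gaussian measurement with divergence $\mu_j-\mu_{j-1}$, and let $k=pT$. The given model is equivalent to the timetable that puts $V_j$ in slot $\min\{n:s_n\ge\mu_j\}$.

Let $t$ be any maximizing timetable for these measurements. Their laws have period $p$, so $t'_j=t_{j+p}-1$ is also a maximizer, and $t$ and $t'$ do not cross. Since $\sum_{j=1}^k(t_j'-t_j)=pT-k=0$, we get $t'=t$. Each slot then contains $p$ consecutive measurements, whose total divergence is $I$. So the maximum equals the constant of the i.i.d. model, and the given model attains it only if $\theta_n^2=2I$ for all $n$.
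\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:pulse}]
Take $k=1$, $t_j=jT$, and $W_j\sim\mathcal N(\Delta,2\Delta)$ under $\Prob_g$, where $\Delta=TI$. Then $\bar w=I(T-1)/2$. As in \eqref{eq:hell},
\[
0\le H-\log T\le2\sum_{m\ge1}e^{-m\Delta/4}\to0.
\]
In \eqref{eq:kt}, the gain over immediate stopping is $\sup_N\{e^{-x}(1-\E_ge^{-\Sigma_N})-\Delta\E_gN\}$. It is nonincreasing in $x$ because $\E_ge^{-\Sigma_N}\le1$, and it vanishes for large $x$. A first passage rule is therefore optimal. If $\chi$ is the limiting overshoot of $\{\Sigma_j\}$, then
\[
\kappa=\min_y\E\varphi(y+\chi)=\E\chi+\log\E e^{-\chi}.
\]
For a nonarithmetic random walk with mean $\Delta>0$ and finite variance, the classical formulas \cite[Ch.~2]{wood} are
\[
\E\chi=\frac{\E_gW_1^2}{2\Delta}-\sum_{j\ge1}\frac{\E_g\Sigma_j^-}{j},\qquad
\E e^{-\chi}=\frac1\Delta\exp\Big\{-\sum_{j\ge1}\frac{\E_ge^{-\Sigma_j^+}}{j}\Big\}.
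\]
The terms of both series are at most $2\E_ge^{-\Sigma_j/2}=2e^{-j\Delta/4}$. Hence $\kappa=\Delta/2+1-\log\Delta+o(1)$, and substitution in \eqref{eq:main} gives the result.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:half}]
Let $h=|\log\rho|$. If $\{q_n\}_{n\ge1}$ is a nonincreasing probability sequence and $e_n\ge0$ has period $T$ and mean $\bar e$, then
\begin{equation}\label{eq:avg}
\sum_nq_ne_n\le T\bar e\sum_{l\ge0}q_{lT+1}\le\bar e\,(1+Tq_1).
\end{equation}

Let $\tau$ meet the false alarm constraint, and let $1\le m\le h/I$. Let $P$ be the law of $(\nu,Y_1,\dots,Y_{\nu+m-1})$ given $\tau\ge\nu$. Let $Q$ be the corresponding law when $\nu$ has the same prior but the data never change. Under both, $\nu$ has the probabilities $q_n=\pi_n\Prob_\infty(\tau\ge n)/\Prob^\pi(\tau\ge\nu)$, which are nonincreasing and at most $\rho/(1-\alpha)$. Using \eqref{eq:avg} for the first bound, we obtain
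\[
D(P\,\|\,Q)=\sum_nq_n(s_{n+m-1}-s_{n-1})\le mI(1+o(1)),\qquad Q(\tau<\nu+m)\le\frac{m\rho}{1-\alpha}.
\]
The data processing inequality gives $P(A)\log(1/Q(A))\le D(P\,\|\,Q)+\log2$ for every event $A$. Thus $P(\tau<\nu+m)\le mI/h+o(1)$, uniformly in $m$ and $\tau$, and
\[
\ADD(\tau)\ge\sum_{1\le m\le h/I}\Big(1-\frac{mI}h-o(1)\Big)=\frac h{2I}(1+o(1)).
\]

For the upper bound, take a pulse with $T=\lceil(h+h^{3/4})/I\rceil$, and stop the first time that $Z_n\ge h+\sqrt h$. By Markov's inequality, a pre-change slot raises an alarm with probability at most $\rho e^{-\sqrt h}$. Since $\E^\pi\nu=1/\rho$, the false alarm probability is at most $e^{-\sqrt h}\to0$. At a post-change pulse, $Z_n\sim\mathcal N(TI,2TI)$, so an alarm is raised with probability tending to one. By \eqref{eq:avg}, the mean wait from $\nu$ to the next pulse is at most $(1+T\rho)T/2$. Hence $\ADD(\tau)\le(T/2)(1+o(1))$.
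\end{IEEEproof}

\end{document}
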